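# How soon can we be there? The exact active set complexity of sparse generalized linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal methods find the sparsity pattern of a regularized model in finitely many steps. The usual estimates of this number are upper bounds for particular methods, and they depend on a degeneracy constant that is unknown in advance. We determine the number, including its leading constant, for elastic-net linear, logistic and related regression models with Gaussian features, when the dimension $n$ is proportional to the sample size. The answer depends on one explicit statistic $\chi\in(0,1)$ of the fitted model. For every $\epsilon>0$, after $k$ rounds of products with the data matrix, every algorithm misclassifies at least $\lfloor n^{1-\epsilon}\chi^{k/2}\rfloor$ coordinates, while a primal-dual proximal method misclassifies at most $n^{1+\epsilon}\chi^{k/2}$. Identification therefore has a sharp threshold at $2\log n/\log(1/\chi)$ rounds.

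## 1 Introduction

We study the sparse generalized linear model

$$\min_{x\in\mathbb R^n}\ \sum_{i=1}^m \mathcal L(a_i^Tx;b_i)+h(x),\qquad \mathcal L(z;b)=\psi(z)-bz,\qquad h(x)=\lambda\|x\|_1+\frac\mu2\|x\|_2^2. \tag{1}$$

Linear regression has $\psi(z)=z^2/2$, and logistic regression has $\psi(z)=\log(1+e^z)$. The *active set* of the solution is $\mathcal Z=\{j:x_j^*=0\}$. It records which features the model discards.

Sun, Jeong, Nutini and Schmidt (2019) bounded the time that many proximal methods need to find $\mathcal Z$. Their Wiggle Room Lemma guarantees identification once a method's error falls below a margin $\delta_{\min}$ in the optimality conditions. Three questions remain. How large is $\delta_{\min}$ on typical data? Must one really wait until the error is that small? And how quickly can the best possible method finish?

We answer all three for Gaussian features in high dimension.

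### 1.1 Related work

Finite identification under nondegeneracy is classical (Burke and Moré, 1988; Hare and Lewis, 2004). Iteration bounds appear in Liang et al. (2017), Nutini et al. (2019) and Sun et al. (2019), and for degenerate primal-dual problems in Díaz et al. (2026). These are upper bounds in terms of margins of the unknown solution.

Optimal average-case rates are known for random quadratics (Pedregosa and Scieur, 2020; Lacotte and Pilanci, 2020), as are lower bounds against adaptive matrix-vector algorithms (Braverman et al., 2020). Celentano et al. (2020) bound the statistical error of first-order methods after a fixed number of steps.

For the Gaussian Lasso, Bayati and Montanari (2012) show that approximate message passing approaches the solution when the dimension tends to infinity before the iteration count does. Li and Wei (2024) follow its iterates for many steps, with a remainder of relative order about $n^{-1/3}$. Identification requires accuracy about $1/n$ in individual coordinates. The Lasso solution itself is studied in Miolane and Montanari (2021) and, from the viewpoint of selective inference, in arXiv:2612.41785. We know of no earlier sharp identification threshold for a statistical model.

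**Contributions** We show that the optimal active set complexity of (1) is $(2+o(1))\log n/\log(1/\chi)$. The argument has four parts:

1. About $n\eta$ coordinates have margin below $\eta$, so $\delta_{\min}=n^{-1+o(1)}$.
2. No algorithm approaches the solution faster than $\sqrt\chi$ per round.
3. A converse to the Wiggle Room Lemma turns this remaining error into misclassified coordinates.
4. A proximal method attains the rate $\sqrt\chi$ in every coordinate at once.

## 2 The identification problem

### 2.1 Problem statement

Let $A$ have rows $a_i^T$ and columns $A_j$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. The letters $c,C$ denote positive constants independent of $n$.

**Assumption 1.**

- The parameters $\lambda,\mu>0$ are fixed, $m/n\to\alpha\in(0,\infty)$, and the $A_{ij}$ are independent $N(0,1/m)$.
- $0<\psi''\le L$, and $\psi''$ is Lipschitz.
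- The truth $x^\#$ is deterministic, with $\|x^\#\|_\infty\le C$, $\|x^\#\|_2^2\ge cn$, and at least $cn$ zero entries.
- Given $A$, the labels are independent. With $g_i=a_i^Tx^\#$, the label $b_i$ has density $\exp\{(bg_i-\psi_0(g_i))/\sigma^2\}$ with respect to a fixed measure. Here $\sigma>0$ and $\psi_0$ satisfies the same conditions as $\psi$.

This includes Gaussian responses and logistic labels, and the loss need not match the labels. As in the explicit rates of Sun et al. (2019), the objective is strongly convex. The constant $\mu$ may be arbitrarily small.

### 2.2 Active sets and rounds

Put $z^*=Ax^*$, $r^*=b-\psi'(z^*)$ and $v^*=A^Tr^*$. Optimality says that $x^*=\mathrm{soft}_\lambda(v^*)/\mu$, where $\mathrm{soft}_\lambda$ is soft thresholding. The support is thus $S=\mathcal Z^c=\{j:|v_j^*|>\lambda\}$. The margins are

$$\delta_j=\big||v_j^*|-\lambda\big|,\qquad \delta_{\min}=\min_{j\in\mathcal Z}\delta_j .$$

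**Definition 1.** An *algorithm* sees $b$ and accesses $A$ in *rounds*. In each round it chooses a batch of vectors and receives their products with $A$. It then chooses another batch and receives their products with $A^T$. Each batch contains at most $n^{o(1)}$ vectors. Randomization and all other computation are free. After round $k$ it announces a set $\mathcal Z^{(k)}$.

A gradient or Hessian-vector product costs one round. The definition therefore covers proximal gradient (PG), its accelerated and quasi-Newton variants, Newton-CG, and primal-dual methods. We count errors in both directions, by $|\mathcal Z^{(k)}\triangle\mathcal Z|$. The one-sided requirement $\mathcal Z\subseteq\mathcal Z^{(k)}$ admits no general lower bound, since the zero vector satisfies it.

### 2.3 The rate

**Definition 2.** Let $\Lambda_i=\psi''(z_i^*)$, and let $s>0$ be the unique solution of

$$\sum_{i=1}^m\frac{s\Lambda_i}{1+s\Lambda_i}+\mu ms=|S|. \tag{2}$$

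Define

$$\kappa=\frac1m\sum_i\frac{\Lambda_i}{1+s\Lambda_i},\qquad \chi=\frac1{|S|}\sum_i\Big(\frac{s\Lambda_i}{1+s\Lambda_i}\Big)^2,\qquad \bar k=\frac{2\log n}{\log(1/\chi)}. \tag{3}$$

We show in Appendix A that $c\le\chi\le1-c$ and $\delta_{\min}=n^{-1+o(1)}$ w.h.p.

In statistical physics, $\chi$ is the stability parameter of de Almeida and Thouless (1978). Its connection with the local stability of message passing is known in other models (Kabashima, 2003; Bolthausen, 2014). We show that it governs identification by every algorithm.

## 3 Optimal manifold identification

### 3.1 A lower bound for all methods

Let $P_k$ be the span of the vectors multiplied by $A^T$ in the first $k$ rounds, and let $\Gamma_k=\mathrm{dist}(r^*,P_k)$. In this subsection we fix an algorithm and $\epsilon\in(0,1/2)$.

**Lemma 1 (Converse Wiggle Room Lemma).** *W.h.p., for all $k\le\log^2n$,*
$$|\mathcal Z^{(k)}\triangle\mathcal Z|\ge\lfloor n^{1/2-\epsilon}\,\Gamma_k\rfloor .$$

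**Lemma 2.** *W.h.p., $\Gamma_k\ge n^{1/2-\epsilon}\chi^{k/2}$ for all $k\le2\bar k$.*

Both lemmas are proved in Appendix C.

**Theorem 1.** *Under Assumption 1, every algorithm satisfies, w.h.p.,*
$$|\mathcal Z^{(k)}\triangle\mathcal Z|\ge\lfloor n^{1-\epsilon}\chi^{k/2}\rfloor\qquad\text{for all }k.$$
*In particular, $\mathcal Z^{(k)}\ne\mathcal Z$ for every $k\le(1-\epsilon)\bar k$. This holds even if the algorithm is told $x^\#$.*

*Proof.* Apply both lemmas with $\epsilon/2$, and use $\chi^{\bar k/2}=1/n$. For $k>2\bar k$ the bound is zero. □

**Previous work** Sun et al. (2019) obtain their deterministic rates by requiring $\|x^{(k)}-x^*\|_2\le C\delta_{\min}$. Add the queries $x^{(k)}$ and $b-\psi'(Ax^{(k)})$ to round $k+1$. Then $\Gamma_{k+1}\le C\|x^{(k)}-x^*\|_2$, so by Lemma 2 no algorithm meets that requirement before round $(3/2-o(1))\bar k$. The next theorem shows that identification can be finished a third earlier.

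### 3.2 A proximal method that attains the bound

For a pair $y=(x,r)$, one round of the method is

$$p=Ax-\hat s\,r,\qquad r^+=\frac{\mathbf{prox}_{\hat s\mathcal L(\cdot\,;b)}(p)-p}{\hat s},\qquad x^+=\mathbf{prox}_{h/\hat\kappa}\Big(x+\frac{A^Tr^+}{\hat\kappa}\Big). \tag{4}$$

Progress is measured by the following residual, which costs one round:
$$\mathrm{res}(y)=\big\|\big(x-\mathrm{soft}_\lambda(A^Tr)/\mu,\ \ r-b+\psi'(Ax)\big)\big\|_2 .$$

The method has parameters $\beta>0$, integers $d,\ell,J$, and a finite list $\mathcal Q$ of real polynomials $q(t)=\sum_{a=0}^dq_at^a$ with $q(1)=1$.

1. **Warm start.** Take $\lceil\sqrt{\log n}\rceil$ PG steps from zero with a small constant step size, and set $r=b-\psi'(Ax)$. Evaluate (2)–(3) using the set $\{j:|A_j^Tr|>\lambda\}$ and the weights $\psi''(Ax)$. Call the results $\hat s,\hat\kappa,\hat\chi$, with the first two rounded up to multiples of $1/n$.
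2. **Cycles.** A cycle runs (4) for $\ell+d$ rounds, producing $y_1,\dots,y_{\ell+d}$, and moves to $\sum_aq_ay_{\ell+a}$. A *block* is $J$ cycles with the same $q$. It takes $\tau=J(\ell+d)$ rounds.
3. **Selection.** Repeatedly run a block with the first polynomial on the list. Accept it if the new residual is at most $((1+7\beta)\sqrt{\hat\chi})^\tau$ times the old one. Otherwise undo the block and delete that polynomial.

The method announces the zero set of the last proximal output $x^+$ in the latest accepted block. Before the first acceptance it announces any set.

**Theorem 2.** *Under Assumption 1, for every $\epsilon>0$ there are parameters, independent of $n$ and the data, such that w.h.p.*
$$|\mathcal Z^{(k)}\triangle\mathcal Z|\le n^{1+\epsilon}\chi^{k/2}\qquad\text{for all }k.$$
*In particular, $\mathcal Z^{(k)}=\mathcal Z$ for every $k>(1+\epsilon)\bar k$. Each round uses one product with $A$ and one with $A^T$.*

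The proof is in Appendix D. The polynomials remove a bounded number of slow modes that can arise because $x^*$ depends on $A$.

**Previous work** Iteration (4) is generalized approximate message passing (Rangan, 2011) with frozen step sizes, which is also an Arrow–Hurwicz method (Rangan et al., 2019). Polynomial extrapolation is classical; see Scieur et al. (2016). The new content of Theorem 2 is coordinatewise convergence to the exact solution, at the optimal rate, down to the scale of $\delta_{\min}$.

## 4 Applications

Unlike $\delta_{\min}$, the complexity $\bar k$ can be estimated long before the problem is solved. Appendix D shows that the warm start already gives $\hat\chi=\chi+o(1)$. We now interpret $\chi$, writing $\phi=|S|/m$ and $\omega_i=s\Lambda_i/(1+s\Lambda_i)$.

**Linear regression** Here all $\omega_i$ equal one number $\omega$, and $\sqrt\chi=\omega/\sqrt\phi$. Equation (2) becomes $\omega+\phi/\omega=1+\phi+\mu$. Hence
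$$\sqrt\chi=\frac{\sqrt K-1}{\sqrt K+1},\qquad K=\frac{\mu+(1+\sqrt\phi)^2}{\mu+(1-\sqrt\phi)^2}.$$
This is the optimal rate for a random ridge regression with $|S|$ features. Not knowing which features they are costs nothing to leading order. For $\phi<1$ and small $\mu$, the formula is close to $\bar k=2\log n/\log(m/|S|)$.

**Logistic regression** Equation (2) gives $\sum_i\omega_i=|S|\kappa/(\kappa+\mu)$. If $\mathrm{cv}$ is the standard deviation of the $\omega_i$ divided by their mean, then
$$\chi=\phi\,\Big(\frac{\kappa}{\kappa+\mu}\Big)^2(1+\mathrm{cv}^2).$$
The first factor measures density and the second measures shrinkage. The third is absent in linear regression. It grows when the curvature of the loss is concentrated on a few samples near the decision boundary.

## 5 Conclusions

For elastic-net generalized linear models with Gaussian features, the best achievable number of wrong coordinates after $k$ rounds is $n\chi^{k/2}$, up to arbitrarily small powers of $n$. It reaches zero at $2\log n/\log(1/\chi)$ rounds. Neither unlimited computation nor $n^{o(1)}$ parallel products per round improves on a proximal method.

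The results are asymptotic, and we have not tuned the method for practical sizes. The proofs do not cover $\mu=0$, the hinge loss, or non-Gaussian features. Methods that process one row or column at a time call for a finer measure of cost than rounds.

## A Basic estimates

Norms are Euclidean or spectral, and $\Pi_V$ is the orthogonal projection onto $V$. Set $N=n+m$, $\eta_0=(\log n)^{-10}$, and
$$W=\begin{pmatrix}0&A^T\\A&0\end{pmatrix},\qquad F(v,z)=\big(\mathrm{soft}_\lambda(v)/\mu,\ b-\psi'(z)\big).$$
Then $y^*=(x^*,r^*)$ satisfies $y^*=F(w^*)$, where $w^*=Wy^*=(v^*,z^*)$. Also $\mathrm{res}(y)=\|y-F(Wy)\|$.

Let $C_0=2(2+\alpha^{-1/2})$, so that $\|A\|\le C_0/2$ with probability $1-e^{-cn}$. When applying Gaussian concentration to a function that is Lipschitz on a closed convex set, we first compose it with the Frobenius projection onto that set.

**Lemma 3.** *Let $\|A\|\le C_0$. If $E=\mathrm{diag}(E_x,-E_r)$ is diagonal, with $0\preceq E_x\preceq I/\mu$ and $0\preceq E_r\preceq LI$, then $\|(I-EW)^{-1}\|\le C$. Consequently,*
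$$c\|y-y^*\|\le\mathrm{res}(y)\le C\|y-y^*\|.$$
*If $W',y',w'$ belong to data $(A',b)$ with $\|A'\|\le C_0$, then*
$$\|y^*-y'\|+\|w^*-w'\|\le C\|(W-W')y'\|. \tag{5}$$

*Proof.* Eliminating $r$ reduces the inversion to that of $I+E_xH$, where $H=A^TE_rA\succeq0$. The inverse is
$$I-E_x^{1/2}(I+E_x^{1/2}HE_x^{1/2})^{-1}E_x^{1/2}H,$$
which is bounded. Taking difference quotients of $F$ gives $y-F(Wy)=(I-EW)(y-y^*)$ for some such $E$. Finally, $\mathrm{res}(y')\le C\|(W-W')y'\|$ and $w^*-w'=W(y^*-y')+(W-W')y'$. □

**Lemma 4.** *For each $\epsilon\in(0,1)$, the following hold w.h.p.*

- *(a) $\|y^*\|\le C\sqrt n$ and $\|r^*\|\ge c\sqrt n$. All entries of $y^*$, $w^*$ and $Ax^\#$ have magnitude at most $\log n$.*
- *(b) $|S|\ge cn$ and $\mathrm{dist}(x^*,\mathrm{span}\,x^\#)\ge c\sqrt n$. Moreover $c\le s,\kappa\le C$ and $c\le\chi\le1-c$.*
- *(c) $\#\{j:\delta_j\le\eta\}\le n^{1+\epsilon}\eta$ for all $\eta>0$, and $\#\{j:\delta_j\le\eta_0\}\le n/\log^5n$.*
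- *(d) $\#\{j\in\mathcal Z:\delta_j\le\eta\}\ge cn\eta$ for all $\eta\in[\log^2n/n,\lambda]$.*

*Proof.* The labels are independent and sub-Gaussian, with variance bounded below. Thus $\mathrm{res}(0)=\|b-\psi'(0)\|$ is of order $\sqrt n$. Lemma 3 bounds $\|y^*\|$. Also
$$\mathrm{res}(0)\le\|r^*\|+L\|Ax^*\|\le C\|r^*\|.$$
The same bounds hold after deleting a column.

*Deleting a column.* Let $y^{[j]}=(x^{[j]},r^{[j]})$ solve the problem without column $j$, and put $t_j=A_j^Tr^{[j]}$. In the full problem, $y^{[j]}$ has residual $(|t_j|-\lambda)_+/\mu$. In the reduced problem, $y^*$ with $x_j^*$ deleted has residual at most $C|x_j^*|$. Lemma 3 gives
$$\|y^{[j]}-y^*\|\le C(|t_j|-\lambda)_+,\qquad |t_j-v_j^*|\le C|x_j^*|.$$
It follows that
$$\big||t_j|-\lambda\big|\le C\delta_j,\qquad c(|t_j|-\lambda)_+\le|x_j^*|\le C(|t_j|-\lambda)_+, \tag{6}$$
and that $v_j^*=t_j$ when $|t_j|\le\lambda$.

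Let $\mathbb P_j$ be the law of the data when $x_j^\#$ is replaced by zero. For $q>1$, the label densities satisfy
$$\int p_g^q\,p_{g'}^{1-q}\le\exp\{Lq^2(g-g')^2/(2\sigma^2)\}.$$
Hence $\mathbb E_j(d\mathbb P/d\mathbb P_j)^q\le\mathbb E\exp(Cq^2\|A_j\|^2)\le C_q$ for large $n$.

Under $\mathbb P_j$, the variable $t_j$ is conditionally $N(0,\|r^{[j]}\|^2/m)$. Its density outside $[-\lambda/2,\lambda/2]$ is at most $1/\lambda$. Hölder's inequality and (6) give
$$\mathbb P(\delta_j\le\eta,\ \|A\|\le C_0)\le C_q\eta^{1-1/q}.$$
Take $q$ large, and apply Markov's inequality at $\eta_0$ and at the dyadic scales between $n^{-2}$ and $1$. At the smallest scale the count is zero. This proves (c).

The same change of measure gives $\max_j|t_j|\le C\sqrt{\log n}$, which bounds the entries of $x^*$ and $v^*$.

*Deleting a row.* Let $x^{\{i\}}$ be the solution without row $i$. It is independent of $a_i$, so $\max_i|a_i^Tx^{\{i\}}|\le C\sqrt{\log n}$. Extend its dual vector by $r_i=b_i-\psi'(a_i^Tx^{\{i\}})$. The resulting pair has residual at most $C|r_i|\le C\sqrt{\log n}$. Lemma 3 now bounds $z_i^*$ and $r_i^*$. The entries of $Ax^\#$ are Gaussian with bounded variance. This proves (a).

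*Null coordinates.* Let $\mathcal N=\{j:x_j^\#=0\}$, and condition on $b$ and $A_{\mathcal N^c}$. The columns in $\mathcal N$ remain independent Gaussians. For $j\in\mathcal N$, each of the events $|t_j|\le\lambda/2$ and $|t_j|\ge2\lambda$ has probability at least $c$. Therefore
$$\sum_{j\in\mathcal N}(\lambda-|v_j^*|)_+\qquad\text{and}\qquad\sum_{j\in\mathcal N}\min(|x_j^*|,1)$$
both have mean at least $cn$. By (5) they are $Cn$-Lipschitz in $A_{\mathcal N}$ on $\{\|A_{\mathcal N}\|\le C_0/2\}$, so their fluctuations are $O(\sqrt n)$. Thus $|\mathcal Z\cap\mathcal N|$, $|S|$ and $\|x_{\mathcal N}^*\|^2$ are all at least $cn$.

Equation (2) gives $|S|/(m(L+\mu))\le s\le|S|/(m\mu)$. At least half of the $|z_i^*|$ are bounded by a constant, so $\kappa,\chi\ge c$. Also $\chi\le sL/(1+sL)$. This proves (b).

Finally, condition on $b$, on $\mathcal Z\cap\mathcal N=I$, and on $A_{I^c}$. This determines $r^*$. The columns in $I$ are independent Gaussians conditioned on $|A_j^Tr^*|\le\lambda$. The corresponding $v_j^*$ are therefore independent, with density at least $c$ on $[-\lambda,\lambda]$. Chernoff's bound at dyadic scales proves (d). □

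## B Polynomials in a Gaussian matrix

In this appendix, $(S,\Lambda)$ is deterministic, $0\le\Lambda_i\le L$, and the associated $s,\kappa,\chi$ obey bounds as in Lemma 4(b). Let $G$ have the law of $W$. Let $I_x,I_r$ be the projections onto the two blocks of $\mathbb R^N$, and put
$$D=\mathrm{diag}(D_x,D_r)=\mathrm{diag}\Big(\frac{1_S}{\kappa+\mu},\ \frac{-\Lambda}{1+s\Lambda}\Big),\qquad B=-\kappa I_x+sI_r .$$
For diagonal $X=\mathrm{diag}(X_x,X_r)$, define
$$\mathcal S(X)=\mathbb E[GXG]=\frac{\mathrm{tr}X_r}{m}I_x+\frac{\mathrm{tr}X_x}{m}I_r .$$
With $E=\mathrm{diag}(1_S/\mu,-\Lambda)$, equations (2)–(3) give
$$\mathcal S(D)=B,\qquad \frac{\mathrm{tr}D_x^2}{m}\cdot\frac{\mathrm{tr}D_r^2}{m}=\chi,\qquad I-D(G-B)=(I+DB)(I-EG). \tag{7}$$
The diagonal matrix $I+DB$ has entries in $[c,1]$. Define
$$\Phi_{-1}=0,\quad\Phi_0=I,\qquad K_{a+1}=G\Phi_a-B\Phi_{a-1},\qquad\Phi_{a+1}=DK_{a+1}. \tag{8}$$

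We use the creation-operator calculus of free probability. In a polynomial $\pi$ in $G$ and diagonal matrices, substitute $G=\mathsf C+\mathsf C^*$ and reduce by the rule $\mathsf C^*X\mathsf C=\mathcal S(X)$. Discard every word that still contains $\mathsf C$ or $\mathsf C^*$, and call the resulting diagonal matrix $\mathcal E\pi$. This is the sum over noncrossing pairings.

Induction using $\mathcal S(D)=B$ gives
$$\Phi_a=\sum_{j=0}^a(D\mathsf C)^j(D\mathsf C^*)^{a-j},\qquad K_{a+1}=\mathsf C\Phi_a+\mathsf C^*(D\mathsf C^*)^a. \tag{9}$$
In particular, $\mathcal EK_a=\mathcal E\Phi_a=0$ for $a\ge1$.

We also need the following published result.

> **Strong asymptotic freeness** (Fan, Sun and Wang, 2021). Let $\mathsf G_N$ be a GOE matrix with off-diagonal variance $1/N$, and let $H_N$ be a fixed-length tuple of deterministic matrices of bounded norm. Let $\mathsf g$ be a standard semicircular element free from the $N\times N$ matrices. For every fixed self-adjoint polynomial $\pi$ and $\epsilon>0$, almost surely for large $N$, the spectrum of $\pi(\mathsf G_N,H_N)$ lies within $\epsilon$ of that of $\pi(\mathsf g,H_N)$.

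**Lemma 5.** *Fix $a$, $\epsilon>0$, and a polynomial $\pi$ in $G$ and bounded deterministic diagonal matrices. Let $V$ be a deterministic subspace of dimension at most $n/\log n$. For large $n$, with probability at least $1-e^{-cn}$,*

- *(a) $\|\Pi_V(\pi-\mathcal E\pi)\Pi_V\|\le\epsilon$;*
- *(b) $\|\Phi_a\|\le C(a+1)\chi^{a/4}$, with $C$ independent of $a$.*

*Proof.* (a) Sign symmetry makes $\mathbb E\pi$ diagonal. In Wick's formula for a diagonal entry, the tree-like terms sum to $\mathcal E\pi$, and every other term loses a free index. Thus $\|\mathbb E\pi-\mathcal E\pi\|=O(1/n)$.

For unit vectors $u,u'$, the function $u^T\pi u'$ is $C$-Lipschitz on $\{\|G\|\le C_0\}$. Projecting $G$ onto this set changes its mean by $o(1)$. Gaussian concentration and a net of size $e^{o(n)}$ in the unit sphere of $V$ finish the proof.

(b) Write $G=\sqrt{N/m}\,(I_x\mathsf G_NI_r+I_r\mathsf G_NI_x)$. In the standard Fock representation, $\mathsf g=l+l^*$ with $l^*Xl=N^{-1}\mathrm{tr}X$. The operator
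$$\mathsf C=\sqrt{N/m}\,(I_xlI_r+I_rlI_x)$$
then satisfies $\mathsf C^*X\mathsf C=\mathcal S(X)$ for diagonal $X$.

By (7), $(D\mathsf C)^2$ is $\sqrt\chi$ times an isometry. Each of the $a+1$ terms of $\Phi_a$ in (9) therefore has norm at most $C\chi^{a/4}$. This is the argument behind Haagerup's inequality (1979). Strong asymptotic freeness, applied to $\Phi_a^T\Phi_a$, transfers the bound to $G$ with probability tending to one. This convergence is uniform, because the theorem applies to every bounded deterministic sequence. Concentration of the norm gives probability $1-e^{-cn}$ after enlarging $C$. □

**Lemma 6.** *Fix $\epsilon\in(0,1)$ and a deterministic subspace $V=V_x\oplus V_r$ of dimension at most $n/\log n$. With probability $1-e^{-cn}$, every $u=(u_x,u_r)$ with*
$$\mathrm{dist}\big((I-D(G-B))u,\,V\big)\le\epsilon\|u\|$$
*satisfies*
$$\mathrm{dist}(u_r,V_r)^2\ge\chi\|u_r\|^2-C\epsilon\|u\|^2,$$
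*where $C$ does not depend on $\epsilon$.*

*Proof.* Let $R=\sum_{a=0}^{a_0}\Phi_a$. Summing (8) gives
$$(I-D(G-B))R=I-\Phi_{a_0+1}+DB\Phi_{a_0}.$$
The matrix $I-D(G-B)$ has bounded inverse, by (7) and Lemma 3. By Lemma 5(b), $R$ is within $\epsilon$ of this inverse for a large fixed $a_0$. Hence $u=R\zeta+O(\epsilon\|u\|)$ for some $\zeta\in V$ with $\|\zeta\|\le C\|u\|$.

By (9), $\mathcal ER=I$ and
$$\mathcal E[R^TI_rR]=\sum_{a=0}^{a_0}(\mathsf C^*D)^aI_r(D\mathsf C)^a .$$
The term with $a=2j$ is $\chi^jI_r$, and the odd terms are positive semidefinite. For large $a_0$, Lemma 5(a) now gives
$$\|\Pi_{V_r}u_r\|^2=\|\zeta_r\|^2+O(\epsilon\|u\|^2),\qquad \|u_r\|^2\ge\frac{\|\zeta_r\|^2}{1-\chi}-O(\epsilon\|u\|^2).$$
Thus $\|\Pi_{V_r}u_r\|^2\le(1-\chi)\|u_r\|^2+O(\epsilon\|u\|^2)$, which is the claim. □

## C Proof of the lower bound

Give the algorithm $x^\#$ and $Ax^\#$, and fix its random seed. Given $Ax^\#$, the labels are independent of $A$. We consider only the first $\log^2n$ rounds.

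At a moment between batches, let $Q$ be the span of $x^\#$ and the vectors multiplied by $A$. Let $P$ be the span of those multiplied by $A^T$. Then $U=Q\oplus P$ has dimension $n^{o(1)}$. Each answer imposes a linear constraint chosen from the preceding history. Gaussian conditioning, as in Bolthausen (2014), gives inductively
$$W=W\Pi_U+\Pi_UW\Pi_U^\perp+\Pi_U^\perp G\,\Pi_U^\perp . \tag{10}$$
The history determines the first two terms, and $G$ is independent of it.

All probability estimates below are conditional only on the history, unless stated otherwise. We then intersect the resulting events with $\|A\|\le C_0$ and the event of Lemma 4.

### C.1 A crude bound for one round

**Lemma 7.** *Let $\Delta=\mathrm{dist}(x^*,Q)$ and $\Gamma=\mathrm{dist}(r^*,P)$. W.h.p., at every moment with $\max(\Delta,\Gamma)\ge n^{-3}$, we have $\min(\Delta,\Gamma)\ge c\max(\Delta,\Gamma)$.*

*Proof.* Take $n^{-4}$-nets of the balls of radius $n$ in $Q$ and $P$. They have $e^{o(n)}$ points. Let $\gamma$ be a small constant.

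Suppose $\Gamma\ge n^{-3}$ and $\Delta\le\gamma\Gamma$. Some net point $\hat x\in Q$ is within $2\gamma\Gamma$ of $x^*$. The vector $\hat r=b-\psi'(A\hat x)$ is determined by $\hat x$ and the history, and it is within $C\gamma\Gamma$ of $r^*$. Thus $\hat\Gamma=\mathrm{dist}(\hat r,P)\ge\Gamma/2$, and
$$\|A_S^T\hat r-\lambda\,\mathrm{sign}(x_S^*)-\mu\hat x_S\|\le C\gamma\hat\Gamma .$$

Fix a net point and a signed set $S$ of size at least $cn$. By (10), $A_S^T\hat r$ is Gaussian, and its covariance has at least $|S|-\dim Q$ eigenvalues equal to $\hat\Gamma^2/m$. The displayed event has probability at most $(C\gamma)^{cn/2}$. For small $\gamma$, this beats the union bound over the net and all $3^n$ signed sets.

Suppose instead that $\Delta\ge n^{-3}$ and $\Gamma\le\gamma\Delta$. Take a net point $\hat r\in P$ within $2\gamma\Delta$ of $r^*$, and put $\hat x=\mathrm{soft}_\lambda(A^T\hat r)/\mu$. On a set $T$ of at least $m/2$ rows, $|z_i^*|\le C_1$. Let $\iota_i$ be the inverse of $z\mapsto b_i-\psi'(z)$ on $[-C_1,C_1]$, extended by constants. It is $C$-Lipschitz, so
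$$\|(A\hat x)_T-\iota(\hat r)_T\|\le C\gamma\,\mathrm{dist}(\hat x,Q).$$
The same Gaussian estimate and a union bound over $2^m$ sets exclude this case. □

A batch of products with $A$ leaves $\Gamma$ unchanged, and a batch with $A^T$ leaves $\Delta$ unchanged. Applying the lemma after each batch gives
$$\Gamma_{k+1}\ge c\,\Gamma_k\qquad\text{whenever }\Gamma_k\ge n^{-2}. \tag{11}$$

### C.2 Proof of Lemma 2

Fix $\gamma>0$. We claim that w.h.p.
$$\Gamma_{k+1}^2\ge(1-\gamma)\chi\,\Gamma_k^2\qquad\text{whenever }n^{-2}\le\Gamma_k\le\eta_0^2\sqrt n. \tag{12}$$

Condition on the history just after the first batch of round $k+1$. Then $P=P_k$, and $P_{k+1}$ is determined. Put $u=\Pi_U^\perp y^*$ and $\Theta=\|u\|$. We have $\|u_r\|=\Gamma_k$, and Lemma 7 gives $\Theta\le C\Gamma_k$.

*Step 1: the history determines each entry of $w^*$ approximately.* Let $\mathcal K$ be the convex set of matrices of norm at most $C_0$ that agree with the history. Let $\bar\Theta$ be the largest value of $\mathrm{dist}(y',U)$ over the solutions $y'$ for these matrices.

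For any two such matrices, $W-W'$ vanishes on $U$. By (5), $\bar\Theta\le C\Theta$, and $w^*$ is a $C\bar\Theta$-Lipschitz function on $\mathcal K$. Gaussian concentration gives a vector $\hat w=(\hat v,\hat z)$, determined by the history, such that
$$\|w^*-\hat w\|_\infty\le\eta:=\bar\Theta\log n/\sqrt n$$
except with probability $e^{-c\log^2n}$. In the range of (12), $\eta\le\eta_0$.

*Step 2: linearization.* Let $\hat S=\{j:|\hat v_j|>\lambda\}$ and $\hat\Lambda=\psi''(\hat z)$. Form $E,D,B$ from this pair as in Appendix B.

Lemma 4(c) gives $|\hat S\triangle S|=o(n)$, and $\|\hat\Lambda-\Lambda\|_\infty=o(1)$. The left side of (2), divided by $m$, has derivative at least $\mu$ in $s$. The parameters of $(\hat S,\hat\Lambda)$ are therefore within $o(1)$ of $s,\kappa,\chi$.

Linearizing $F$ at $\hat w$ makes an error $O(\eta^2)$ in each $r$-coordinate. In an $x$-coordinate, the error is zero unless $\delta_j\le\eta$, and it is always $O(\eta)$. The total error is at most
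$$C\eta\sqrt n\,(\eta+\log^{-5/2}n)=o(\Theta).$$
Hence
$$y^*=F(\hat w)+E(Wy^*-\hat w)+o(\Theta).$$

*Step 3: the next batch.* By (10), $Wy^*-Gu\in U+WU$. So $(I-EG)u$ is within $o(\Theta)$ of
$$V_0=U+E(U+WU)+\mathrm{span}\{F(\hat w)-E\hat w\}.$$
Let $V=V_x\oplus V_r$ be the smallest subspace of this form containing $(I+DB)V_0$ and $\{0\}\oplus P_{k+1}$. The history determines $V,D,B$, and $\dim V=n^{o(1)}$.

By (7), Lemma 6 applies with an arbitrarily small fixed tolerance. Since $\Gamma_{k+1}\ge\mathrm{dist}(u_r,V_r)$ and $\Theta\le C\Gamma_k$, it gives (12). The failure probabilities sum to $o(1)$ over all rounds.

*Conclusion.* We have $\Gamma_0\ge c\sqrt n$. By (11), the first value of $\Gamma_k$ below $\eta_0^2\sqrt n$ is at least $c\eta_0^2\sqrt n$. Then (12) gives
$$\Gamma_k\ge c\,\eta_0^2\sqrt n\,\big((1-\gamma)\chi\big)^{k/2}$$
as long as the right side exceeds $n^{-2}$. For $k\le2\bar k\le C\log n$ and small $\gamma$, that side is at least $n^{1/2-\epsilon}\chi^{k/2}\ge n^{-3/2-\epsilon}$. □

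### C.3 Proof of Lemma 1

The idea is that many uncertain coordinates cannot lie just inside their thresholds without one of them lying outside.

Put $t=1/\log n$. For a standard normal $\xi$, all real $a$, and large $n$,
$$\mathbb P(a\le\xi\le a+3t)\le\mathbb P(\xi>a+3t)+\frac1{2n}. \tag{13}$$
For $a\ge\sqrt{2\log n}$ this is the Gaussian tail bound. For smaller $a$, the hazard rate on the interval is at most $\sqrt{2\log n}+2$, so the tail decreases by a factor less than two.

Let $Y_j$ be at most $n$ independent normals with unit variance and arbitrary means, and let $\lambda'>0$. Call $j$ *outside* if $|Y_j|>\lambda'+t$, and *near* if $\lambda'-2t\le|Y_j|\le\lambda'+t$. By (13), $\mathbb P(j\text{ near})\le\mathbb P(j\text{ outside})+1/n$. Therefore
$$\mathbb E\big[2^{\#\text{near}}\,1\{\text{none outside}\}\big]=\prod_j\big(1+\mathbb P(j\text{ near})-\mathbb P(j\text{ outside})\big)\le e. \tag{14}$$

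Fix $k$ and an integer $1\le M\le n$. Condition on the history after round $k$. Put
$$\eta=tMn^{-1/2+\epsilon}/\sqrt m,\qquad K=cn\eta,$$
with $c$ from Lemma 4(d). For a set $T$, let $r^T$ be the optimal dual vector of (1) restricted to the columns in $T$. Let $\mathcal B_T$ be the event that all three of the following hold:

- $\mathrm{dist}(r^T,P_k)\ge Mn^{-1/2+\epsilon}$;
- $|A_j^Tr^T|\le\lambda$ for all $j\notin T$;
- $|A_j^Tr^T|\ge\lambda-\eta$ for at least $K$ indices $j\notin T$.

Condition also on $A_T$, which determines $r^T$. By Gaussian conditioning,
$$A_{T^c}^Tr^T=\text{a known vector}+\varsigma\,(\xi-\Pi_{Q'}\xi),\qquad\varsigma=\mathrm{dist}(r^T,P_k)/\sqrt m .$$
Here $\xi$ is standard normal in $\mathbb R^{T^c}$, and $Q'$ is the projection of $Q$ onto these coordinates. The first condition of $\mathcal B_T$ gives $\eta\le t\varsigma$.

Except with probability $e^{-n^2/4}$, we have $\|\Pi_{Q'}\xi\|\le n$. Cover this ball by a $t$-net of size $\exp(n^{o(1)})$. Replace $\Pi_{Q'}\xi$ by a fixed net point and divide by $\varsigma$. This produces independent unit-variance normals.

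On $\mathcal B_T$, some net point leaves none of them outside and at least $K$ near, with $\lambda'=\lambda/\varsigma$. By (14),
$$\mathbb P(\mathcal B_T\mid\text{history})\le\exp(n^{o(1)})\,2^{-K}+e^{-n^2/4}.$$

At most $\min\{(n+1)^M,2^n\}$ sets satisfy $|T^c\triangle\mathcal Z^{(k)}|\le M$. Since $K\ge cMn^\epsilon/\log n$, w.h.p. none of their events $\mathcal B_T$ occurs, simultaneously for all $k$ and $M$.

But $r^S=r^*$. By Lemma 4(d), $\mathcal B_S$ does occur whenever $\Gamma_k\ge Mn^{-1/2+\epsilon}$. In that case $|\mathcal Z\triangle\mathcal Z^{(k)}|>M$. □

## D Proof of the upper bound

### D.1 Conditioning on the solution

Let $X=\mathrm{span}(x^\#,x^*)\oplus\mathrm{span}(r^*)$ and $\theta=(x_S^*,z^*,v_{\mathcal Z}^*,Ax^\#)$. We regard the sign pattern as part of $\theta$. The next lemma is a Kac–Rice computation of the kind used by Fan, Mei and Montanari (2021) and Asgari et al. (2025).

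**Lemma 8.** *On the event of Lemma 4, we can write $\Pi_X^\perp W\Pi_X^\perp=\Pi_X^\perp G\,\Pi_X^\perp$, where the conditional law of $G$ given $(b,\theta)$ has a density with second moment at most $C$ relative to the Gaussian law of Appendix B.*

*Proof.* Fix $b$ and a sign pattern. Work on the open set of matrices that produce this pattern with positive margins, $r^*\ne0$ and $x^*\notin\mathrm{span}\,x^\#$. There, $\theta=(x_S,z,v_{\mathcal Z},g)$ solves
$$\mathcal F(\theta,A):=(Ax-z,\ A^Tr-v,\ Ax^\#-g)=0,$$
where $x_{\mathcal Z}=0$, $r=b-\psi'(z)$ and $v_S=\lambda\,\mathrm{sign}(x_S)+\mu x_S$. Viewing $\Lambda$ as a diagonal matrix, the Jacobian $\mathcal J=\partial_\theta\mathcal F$ satisfies
$$|\det\mathcal J|=\det(\mu I+A_S^T\Lambda A_S)>0.$$
Thus $A\mapsto\theta$ is $C^1$, with derivative $-\mathcal J^{-1}\partial_A\mathcal F$.

The map $\partial_A\mathcal F$ depends only on $\theta$. Its range is $\ker Y^T$, where $Y$ has columns $(r,-x,0)$ and $(0,-x^\#,r)$. The function $\varphi=Y^T\mathcal F$ does not involve $A$, and $\varphi'=Y^T\mathcal J$ at a solution. Hence $A\mapsto\theta$ is a submersion into the manifold $\{\varphi=0\}$.

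The restriction $\mathcal J:\ker\varphi'\to\ker Y^T$ has absolute determinant
$$|\det\mathcal J|\,\det(Y^TY)^{1/2}\det(\varphi'\varphi'^T)^{-1/2}.$$
So the normal Jacobian of $A\mapsto\theta$ is a function of $\theta$ divided by $|\det\mathcal J|$.

The fibre over $\theta$ is the affine space $\{A:\mathcal F(\theta,A)=0\}$, and the label likelihood is constant on it. By the coarea formula, the conditional law of $A$ is the Gaussian law on this space reweighted by $|\det\mathcal J|$. Complete its free part to $G$ with independent Gaussians.

The gradient of $\log|\det\mathcal J|$ in $A_S$ is $2\Lambda A_S(\mu I+A_S^T\Lambda A_S)^{-1}$. Its Frobenius norm is at most $\sqrt{nL/\mu}$. The logarithm of the weight is therefore $C$-Lipschitz in standard Gaussian coordinates. Gaussian concentration and Jensen's inequality give $\mathbb E|\det\mathcal J|^2\le C(\mathbb E|\det\mathcal J|)^2$. □

By Cauchy–Schwarz, we may now prove high-probability statements as if $G$ were Gaussian and independent of $(b,\theta)$.

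Let $O$ be an $N\times3$ orthonormal basis of $X$. Both $O$ and $WO$ are determined by $(b,\theta)$. By Lemma 4(a,b), their entries are at most $C\log n/\sqrt n$ in magnitude. For every $e$,
$$We=G(e-O\nu)+WO\nu+O\nu', \tag{15}$$
where $\nu=O^Te$ and $\nu'=O^T(W-G)\Pi_X^\perp e$ have norm at most $C\|e\|$. In particular, $W-G$ has bounded rank.

### D.2 Contraction of a block

PG is a strict contraction, so the warm start ends with $\|y-y^*\|\le C\sqrt n\,e^{-c\sqrt{\log n}}$. By Lemma 4(c), its estimated support differs from $S$ in $o(n)$ places. Its weights differ from $\Lambda$ by $o(1)$ on average. As in Appendix C.2, $(\hat s,\hat\kappa,\hat\chi)=(s,\kappa,\chi)+o(1)$.

Write $e=y-y^*$ and $\hat B=-\hat\kappa I_x+\hat sI_r$. A round has two half-steps. Each replaces one of $x,r$ by the corresponding part of $H((W-\hat B)y)$, for a coordinatewise Lipschitz map $H$. We call the corresponding part of $(W-\hat B)e$ the *input error*.

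The point $y^*$ is fixed by both half-steps. The derivative of $H$ there is $D+o(1)$, with $D$ formed from the true $(S,\Lambda)$. In the $r$-coordinates, $H'$ is Lipschitz. In $x$-coordinate $j$, an input error smaller than $\delta_j$ crosses no kink.

Put $\rho_i=(1+i\beta)\sqrt\chi$, with $\beta$ small enough that $\rho_9\le1-c$.

**Lemma 9.** *There are $d,\ell,\mathcal Q$ such that, for every sufficiently large fixed $J$, the following hold w.h.p. on the ball $\|e\|\le\eta_0^2\sqrt n$.*

- *(a) For some $q\in\mathcal Q$, every block multiplies $\|e\|$ by at most $\rho_6^\tau$.*
- *(b) Replace the successive products $We$ in a block by $Ge+\xi_1,Ge+\xi_2,\dots$, for any vectors $\xi_i$ in the same ball. For every $q\in\mathcal Q$, the resulting block is $\rho_6^\tau$-Lipschitz.*

*Proof. Step 1: the linear iteration.* Let $M$ be the matrix of a round with $H$ replaced by $D$ and $\hat B$ by $B$. Let $M_0$ be the same matrix with $G$ in place of $W$.

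Suppose $\xi$ is added to the variable just updated. After $a\ge1$ further half-steps, the input changes by $K_a\xi$ and the output by $\Phi_a\xi$. Here (8) is formed from $W$ or $G$ as appropriate. An initial error acts as two such additions: $e_x$ before the first half-step, and $-sD_re_r$ after it. Lemma 5(b) for one large fixed power, followed by submultiplicativity, gives
$$\|M_0^k\|\le C\rho_1^k\qquad\text{for all }k.$$
Also $\|(I-D(W-B))e\|\le C\|(I-M)e\|$. By (7) and Lemma 3, $\|(I-M)^{-1}\|\le C$.

*Step 2: removing slow modes.* Write $M-M_0=U_1U_2^T$, with factors of bounded width and norm. The function
$$\mathcal D(t)=\det\big(I-U_2^T(t-M_0)^{-1}U_1\big)$$
is analytic and bounded on $|t|\ge\rho_2$, and it equals one at infinity. By the Woodbury identity, $\mathcal D(t)(t-M)^{-1}$ is analytic and bounded there too.

Jensen's formula bounds the number of zeros $t_i$ of $\mathcal D$ in $|t|\ge\rho_3$ by a constant $d$. They are eigenvalues of $M$, so $|t_i|\le C$ and $|1-t_i|\ge c$. Divide out their Blaschke factors in the variable $\rho_2/t$ and apply Harnack's inequality. This gives
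$$|\mathcal D(t)|\ge c\prod_i|t-t_i|\qquad\text{on }|t|=\rho_4.$$

The real polynomial $q^*(t)=\prod_i(t-t_i)/(1-t_i)$ has bounded coefficients and $q^*(1)=1$. Moreover, $q^*(t)(t-M)^{-1}$ has no poles in $|t|>\rho_3$. Cauchy's formula on $|t|=\rho_4$ gives
$$\|M^\ell q^*(M)\|\le C\rho_4^\ell .$$

Choose $\ell$ large. Then let $\mathcal Q$ be a sufficiently fine finite net of the polynomials with degree at most $d$, the same coefficient bound, and $q(1)=1$. We obtain
$$\|M^\ell q(M)\|\le\rho_5^{\ell+d}\ \text{ for some }q\in\mathcal Q,\qquad \|M_0^\ell q(M_0)\|\le\rho_5^{\ell+d}\ \text{ for all }q\in\mathcal Q. \tag{16}$$

*Step 3: sparse sets have negligible feedback.* For each fixed $a\ge1$, we claim that
$$\max_{|T|\le n/\log^4n}\|(K_a)_{TT}\|=o(1), \tag{17}$$
whether $K_a$ is formed from $G$ or $W$. For $G$, use $\mathcal EK_a=0$, Lemma 5(a), and a union bound over $e^{o(n)}$ sets.

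For $W$, expand $W=G+(W-G)$ and apply (15) to the leftmost factor $W-G$ in each word. It suffices to bound $\|(\pi o)_T\|$, where $\pi$ is a word in $G$ and diagonal matrices, and $o$ is a column of $O$ or $WO$. Lemma 5(a) on $\mathbb R^T+\mathrm{span}\,o$ bounds this by $C\|o_T\|+o(1)$. Finally, $\|o_T\|\le C/\log n$.

*Step 4: the nonlinear iteration.* Compare two runs of a block. For (a), one of them is the constant run at $y^*$. All input errors have norm $O(\eta_0^2\sqrt n)$.

Let $T$ contain the $x$-coordinates with margin at most $\eta_0$, and all coordinates where some input error exceeds $\eta_0$. Lemma 4(c) gives $|T|\le n/\log^4n$. At half-step $i$, the difference quotient of $H$ between the runs is $D+E_i+o(1)$, with $E_i$ diagonal, bounded and supported on $T$.

Expand the resulting linear map in the $E_i$.

- The term with no $E_i$ has norm at most $\rho_5^\tau$, by (16).
- A term with one $E_i$ leaves $J-1$ cycles unperturbed. These terms total at most $CJ\rho_5^\tau$, with $C$ independent of $J$.
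- A term with two or more contains a factor $E_{i'}KE_i$, where $K$ is a bounded linear combination of the $K_a$ with $a\ge1$. It is $o(1)$ by (17).

The sum is at most $(1+CJ)\rho_5^\tau+o(1)\le\rho_6^\tau$ for large $J$. □

By Lemma 3, the polynomial in (a) always passes the acceptance test when $J$ is large. At most $|\mathcal Q|$ blocks are therefore rejected. After $j$ accepted blocks,
$$\|e_j\|\le C\sqrt n\,e^{-c\sqrt{\log n}}\rho_8^{\tau j}. \tag{18}$$
In particular, the accepted iterates stay well inside the ball of Lemma 9.

### D.3 Coordinatewise error and proof of Theorem 2

We compare the run with one that omits a coordinate, following the leave-one-out idea (Ma et al., 2020; Bao et al., 2023). A union bound handles the adaptive choices of the method.

Consider the warm start and the first $\log^2n$ accepted blocks. In error coordinates, they consist of products $We$, bounded linear combinations, and coordinatewise Lipschitz maps that fix zero. These maps are determined by $(b,\theta,\hat s,\hat\kappa)$.

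A *script* specifies bounded rounded values of $(\hat s,\hat\kappa)$, a polynomial for each block, and a pair
$$(\nu,\nu')\in(n^{-10}\mathbb Z\cap[-n,n])^6$$
for each product. There are $\exp(O(\log^3n))$ scripts.

Fix a script and an $x$-coordinate $i$, and let $\Pi_{-i}$ set that coordinate to zero. Define a comparison run $\tilde e$. It starts from $\Pi_{-i}$ of the initial error and replaces each product by
$$\Pi_{-i}\big[G\,\Pi_{-i}(\tilde e-O\nu)+WO\nu+O\nu'\big]. \tag{19}$$
Its $i$th coordinate and its $i$th input error are always zero.

Under the Gaussian law, the comparison run is independent of row and column $i$ of $G$. A Gaussian tail bound, a union bound and Lemma 8 show that w.h.p.
$$\big|\big(G\,\Pi_{-i}(\tilde e-O\nu)\big)_i\big|\le\epsilon_n\|\tilde e-O\nu\|,\qquad\epsilon_n=\frac{\log^2n}{\sqrt n},$$
simultaneously for all scripts, coordinates and steps.

Now choose the script of the actual run, rounding its coefficients in (15). The preceding estimate and the entry bounds on $O,WO$ show that (19) differs from
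$$G\tilde e+\big(-GO\nu+WO\nu+O\nu'\big),$$
with the actual unrounded coefficients, by at most $C\epsilon_n(\|\tilde e\|+\|e\|)+Cn^{-10}$. The actual run obeys this last rule exactly, with the same added vector. Lemma 9(b) therefore applies.

Let $d_j=\|e_j-\tilde e_j\|$ after $j$ accepted blocks. The warm start has $O(\sqrt{\log n})$ Lipschitz steps and initial discrepancy $|x_i^*|\le\log n$. Thus $d_0\le e^{C\sqrt{\log n}}$. By Lemma 9(b) and (18),
$$d_{j+1}\le(\rho_6^\tau+C\epsilon_n)\,d_j+C\log^2n\;\rho_8^{\tau j}+Cn^{-10}.$$
Induction keeps both runs in the required ball and gives
$$d_j\le n^{o(1)}\rho_8^{\tau j}+Cn^{-10}.$$

The comparison run has zero input error at $i$. So a bound of the same form holds for the $i$th input error of the actual run throughout the next accepted block, uniformly in $i$. Beyond $\log^2n$ blocks, (18) alone bounds every input error by $n^{-9}$.

After $k$ rounds, at least $(k-\sqrt{\log n}-C)/(\tau+1)$ blocks have been accepted. Enlarge $J$ so that $\rho_8^\tau\le\rho_9^{\tau+1}$. The announced set then comes from a proximal step whose input error, in every coordinate, is at most
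$$\eta_k=n^{o(1)}\rho_9^k+n^{-9}.$$
As in the Wiggle Room Lemma, coordinate $i$ is classified correctly if $\delta_i>\eta_k$. Taking $\epsilon<1$ without loss of generality, Lemma 4(c) gives
$$|\mathcal Z^{(k)}\triangle\mathcal Z|\le n^{1+\epsilon/3}\eta_k .$$

Choose $\beta$ so that $(1+9\beta)^{2\bar k}\le n^{\epsilon/3}$, which is possible because $\bar k\le C\log n$. This proves the theorem for $k\le2\bar k$. For larger $k$, the last bound is below one, so there are no errors. Before the first accepted block, $k=O(\sqrt{\log n})$ and the claimed bound exceeds $n$. □

## References

- Asgari, K., Montanari, A., and Saeed, B. (2025). Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv preprint.
- Bao, Z., Han, Q., and Xu, X. (2023). A leave-one-out approach to approximate message passing. arXiv preprint.
- Bayati, M. and Montanari, A. (2012). The LASSO risk for Gaussian matrices. *IEEE Transactions on Information Theory*, 58.
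- Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics*, 325.
- Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B. (2020). The gradient complexity of linear regression. *COLT*.
- Burke, J. V. and Moré, J. J. (1988). On the identification of active constraints. *SIAM Journal on Numerical Analysis*, 25.
- Celentano, M., Montanari, A., and Wu, Y. (2020). The estimation error of general first order methods. *COLT*.
- de Almeida, J. R. L. and Thouless, D. J. (1978). Stability of the Sherrington–Kirkpatrick solution of a spin glass model. *Journal of Physics A*, 11.
- Díaz, M., Izquierdo Lehmann, P., Lu, H., and Yang, J. (2026). Active set identification and rapid convergence for degenerate primal-dual problems. arXiv:2602.10436.
- Fan, Z., Mei, S., and Montanari, A. (2021). TAP free energy, spin glasses and variational inference. *Annals of Probability*, 49.
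- Fan, Z., Sun, Y., and Wang, Z. (2021). Principal components in linear mixed models with general bulk. *Annals of Statistics*, 49.
- Haagerup, U. (1979). An example of a non nuclear C\*-algebra, which has the metric approximation property. *Inventiones Mathematicae*, 50.
- Hare, W. and Lewis, A. S. (2004). Identifying active constraints via partial smoothness and prox-regularity. *Journal of Convex Analysis*, 11.
- Kabashima, Y. (2003). A CDMA multiuser detection algorithm on the basis of belief propagation. *Journal of Physics A*, 36.
- Lacotte, J. and Pilanci, M. (2020). Optimal randomized first-order methods for least-squares problems. arXiv:2002.09488.
- Li, G. and Wei, Y. (2024). A non-asymptotic distributional theory of approximate message passing for sparse and robust regression. arXiv:2401.03923.
- Liang, J., Fadili, J., and Peyré, G. (2017). Activity identification and local linear convergence of forward–backward-type methods. *SIAM Journal on Optimization*, 27.
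- Ma, C., Wang, K., Chi, Y., and Chen, Y. (2020). Implicit regularization in nonconvex statistical estimation. *Foundations of Computational Mathematics*, 20.
- Miolane, L. and Montanari, A. (2021). The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning. *Annals of Statistics*, 49.
- Nutini, J., Schmidt, M., and Hare, W. (2019). "Active-set complexity" of proximal gradient: How long does it take to find the sparsity pattern? *Optimization Letters*, 13.
- Pedregosa, F. and Scieur, D. (2020). Acceleration through spectral density estimation. *ICML*.
- *Poisson geometry of selective inference in proportional dimensions.* arXiv:2612.41785.
- Rangan, S. (2011). Generalized approximate message passing for estimation with random linear mixing. *ISIT*.
- Rangan, S., Schniter, P., Fletcher, A. K., and Sarkar, S. (2019). On the convergence of approximate message passing with arbitrary matrices. *IEEE Transactions on Information Theory*, 65.
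- Scieur, D., d'Aspremont, A., and Bach, F. (2016). Regularized nonlinear acceleration. *NeurIPS*.
- Sun, Y., Jeong, H., Nutini, J., and Schmidt, M. (2019). Are we there yet? Manifold identification of gradient-related proximal methods. *AISTATS*.
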